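# Bilevel optimization with traffic equilibrium constraints: optimal dependence on the entropic regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network design, tolling and signal control lead to bilevel problems whose lower level is a traffic equilibrium with an entropic regularization of weight $\eta$. The known guarantee for such problems requires $e^{\Omega(1/\eta)}\epsilon^{-2}\log(1/\epsilon)$ lower-level steps to reach an $\epsilon$-stationary point. Under weaker assumptions, we give a single-loop algorithm with constant step sizes that needs $\mathcal O(\eta^{-7/2}\epsilon^{-2})$ steps, regardless of the number of routes. The bound improves to $\mathcal O(\eta^{-3/2}\epsilon^{-2})$ when link travel times have slopes bounded away from zero. The algorithm also handles monotone costs that have no potential, in $\mathcal O(\eta^{-4}\epsilon^{-2})$ steps. We prove that the first and last of these bounds are optimal for deterministic algorithms that access the upper-level constraint set through projections. The analysis controls the ratios between successive route shares, so it needs no lower bound on the shares themselves.

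## 1. Introduction.

A planner who chooses tolls, capacities or signal timings must anticipate how travelers will re-route. This leads to bilevel optimization with traffic equilibrium constraints (BOTEC). We study the regularized problem

$$
\min_{y\in\mathcal C}\ F(y)=f(h^*(y),y)\qquad\text{s.t.}\qquad h^*(y)=\operatorname{sm}\big(-c(h^*(y),y)/\eta\big).\tag{1}
$$

Here $y$ is the planner's decision, $h=(h_1,\dots,h_N)$ lists the route shares of $N$ populations, $c$ is the vector of route costs, and $\operatorname{sm}$ applies the softmax to each population. If $c=\nabla_hg$ for a convex potential $g$, the constraint says that $h^*(y)$ minimizes $g(h,y)+\eta\sum_{i,j}h_{ij}\ln h_{ij}$ over a product of simplices (Fisk [9]). Wardrop equilibrium is the limit $\eta\to0$, so the dependence of the complexity on $\eta$ matters.

Li et al. [15] solve BOTEC by differentiating through mirror descent, and Liu et al. [16] prove rates for a single-loop method when $F$ is strongly convex. The closest work to ours is that of Goyal and Lamperski [10], who allow a nonconvex $F$ and assume $c=\nabla_hg$. With $K$ outer iterations of $D\ge D^0$ inner steps each, they bound the mean squared stationarity residual by $\mathcal O(1/K)+\mathcal O(\lambda^D)$. Their constants depend on
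$$\nu=e^{-2\Omega_g/\eta}/\max_i d_i,$$
where $\Omega_g$ bounds the costs and $d_i$ is the number of routes of population $i$. Their analysis has $1-\lambda\le\nu$ and $D^0=\Omega(1/\nu)$, and the outer step size is $\mathcal O(\nu^{3/2})$. The resulting complexity is exponential in $1/\eta$.

General bilevel theory does not remove this dependence. For an unconstrained lower level with condition number $\kappa$, there is an upper bound $\widetilde{\mathcal O}(\kappa^{7/2}\epsilon^{-2})$ and a lower bound $\Omega(\kappa^{5/2}\epsilon^{-2})$ (Ji et al. [12], Chen et al. [4]). Ying et al. [18] obtain $\mathcal O(\kappa^4\epsilon^{-2})$ with a single loop. In (1), however, the regularizer has Hessian $\eta\operatorname{diag}(1/h)$, and equilibrium shares can be as small as $e^{-\Theta(1/\eta)}$. Hence $\kappa$ is itself exponential.

Other recent work treats related constrained problems. Hong and Grigas [11] smooth a strongly convex polyhedral lower level with a logarithmic barrier and obtain the rate $\widetilde{\mathcal O}(K^{-2/3})$. Kornowski et al. [13] and Masiha et al. [17] treat unsmoothed problems under the different criterion of Goldstein stationarity. To our knowledge, no bound polynomial in $1/\eta$ was known for (1) under the assumptions of [10].

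### 1.1. Our contributions.

1. We prove an $\mathcal O(1/K)$ rate with no bias term, no inner loop, and a constant polynomial in $1/\eta$ (Theorem 1). The costs need not be bounded or have a potential.
2. We prove a matching lower bound for every degree of cost asymmetry (Theorem 2). For potential games, the hard instances satisfy all the assumptions of [10].

The table gives the work needed to reach residual $\epsilon$.

| Route costs | Guarantee of [10] | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Convex potential | $e^{\Omega(1/\eta)}\epsilon^{-2}\log\frac1\epsilon$ | $\mathcal O(\eta^{-7/2}\epsilon^{-2})$ | $\Omega(\eta^{-7/2}\epsilon^{-2})$ |
| Monotone, no potential | not covered | $\mathcal O(\eta^{-4}\epsilon^{-2})$ | $\Omega(\eta^{-4}\epsilon^{-2})$ |
| Link slopes bounded below | as in the first row | $\mathcal O(\eta^{-3/2}\epsilon^{-2})$ | no claim |

We borrow several tools. The lower-level update is a constant-parameter form of the accelerated mirror-prox method of Chen et al. [5]. Warm-started adjoint variables appear in [1, 7], and curvature-weighted Lyapunov functions for them in [18]. Keeping the iterates in a region where local norms are comparable is the idea behind self-concordance; see Bach [2] for logistic models and [11] for bilevel problems. The lower bound uses zero-chains and resisting oracles [3], with nested chains as in [14, 4].

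### 1.2. Outline.

Section 2 gives the assumptions and notation. Section 3 presents the algorithm and both theorems, and Section 4 specializes them to road networks. Section 5 proves the theorems from a sequence of lemmas, most of which are proved in the appendices.

## 2. Problem setup.

Let $\mathcal C$ be a closed convex set and let $0<\eta\le1$. Let $\mathcal H$ be the product of the probability simplices in $\mathbb R^{d_1},\dots,\mathbb R^{d_N}$, and let $\mathcal H^\circ$ be its set of positive vectors. Its tangent space is $\mathcal T=\{v:\mathbf 1^\top v_i=0\ \forall i\}$. The route cost is
$$c(h,y)=\nabla_hg(h,y)+b(h,y),$$
where $b$ need not be a gradient. The maps $f$, $\nabla_hg$ and $b$ are continuously differentiable near $\mathcal H\times\mathcal C$.

### 2.1. Assumptions.

Write $\|\cdot\|$ for the Euclidean norm and put $\|v\|_{\mathcal H}^2=\sum_i\|v_i\|_1^2$. Fix any seminorm $|\cdot|\le\|\cdot\|_{\mathcal H}$ on $\mathcal T$. The Euclidean norm is one choice.

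A derivative is measured by the norm of the linear or bilinear form it defines. Lower-level arguments range over $\mathcal T$ and are measured by $|\cdot|$, and upper-level arguments are measured by $\|\cdot\|$. For a cost vector $q$ this gives $|q|_*=\sup\{\langle q,v\rangle:v\in\mathcal T,\ |v|\le1\}$. Lipschitz constants refer to the distance $|h-h'|+\|y-y'\|$ on $\mathcal H\times\mathcal C$.

**Assumption 1 (upper level).**

- **(U1)** $\nabla_hf$ and $\nabla_yf$ have norm at most $1$ and are $1$-Lipschitz.
- **(U2)** $F(y^0)-\inf_{\mathcal C}F\le\Delta$, where $y^0\in\mathcal C$ is the initial point.

**Assumption 2 (lower level).**

- **(L1)** $v^\top\nabla_h^2g\,v\ge0$ and $v^\top\nabla_hb\,v\ge0$ for all $v\in\mathcal T$.
- **(L2)** $\nabla_h^2g$, $\nabla_y\nabla_hg$, $\nabla_hb$ and $\nabla_yb$ have norm at most $1$ and are $1$-Lipschitz.
- **(L3)** $\nabla_hb$ has norm at most $M\in[0,1]$.
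- **(L4)** The number $\mu\in[\eta,1]$ satisfies $\mu M^2\le\eta$, and $v^\top\nabla_h^2g\,v+\eta\|v\|_{\mathcal H}^2\ge\mu|v|^2$ for all $v\in\mathcal T$.

Condition (L4) always holds with $\mu=\eta$. It only records additional curvature when there is some.

The unit constants are a normalization, because dividing $f$ by one constant and $(g,b,\eta)$ by another does not change $h^*$. The setting of [10] is therefore covered by $b=0$, $M=0$, $\mu=\eta$ and $|\cdot|=\|\cdot\|$.

The equilibrium $h^*(y)\in\mathcal H^\circ$ exists by Brouwer's theorem. It is characterized by $c(h^*,y)+\eta\ln h^*\perp\mathcal T$. It is unique because $h\mapsto c(h,y)+\eta\ln h$ is strictly monotone.

### 2.2. Notation.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $q\equiv q'$ if $q-q'\perp\mathcal T$. For $p\in\mathcal H^\circ$, let
$$\|v\|_p^2=\sum_{i,j}\frac{v_{ij}^2}{p_{ij}},\qquad B(p)=\operatorname{blkdiag}\big(\operatorname{diag}(p_i)-p_ip_i^\top\big),\qquad \operatorname{osc}(q)=\max_{i,j,j'}(q_{ij}-q_{ij'}).$$
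The Kullback–Leibler divergence $\mathrm{KL}$ is summed over populations. We use four elementary inequalities:
$$
\|v\|_{\mathcal H}\le\|v\|_p,\qquad \mathrm{KL}(h,p)\ge\tfrac12\|h-p\|_{\mathcal H}^2,\qquad \big\|\ln\tfrac p{p'}\big\|_\infty\le\operatorname{osc}\big(\ln\tfrac p{p'}\big),\qquad \operatorname{osc}(q)\le2|q|_*.\tag{2}
$$
The first two are the Cauchy–Schwarz and Pinsker inequalities. The third holds because each block of $\ln(p/p')$ has a nonnegative and a nonpositive entry. The fourth follows by testing $q$ on differences of coordinate vectors.

The stationarity residual is $\operatorname{res}(y)=\operatorname{dist}(-\nabla F(y),N_{\mathcal C}(y))$, where $N_{\mathcal C}$ is the normal cone. Without constraints it equals $\|\nabla F(y)\|$.

## 3. Main results.

### 3.1. Gradient estimation.

A *state* is a triple $\pi=(h,p,y)\in\mathcal H\times\mathcal H^\circ\times\mathcal C$. At a state, derivatives of $f$ and $c$ are evaluated at $(h,y)$, while the curvature of the entropy is evaluated at $p$. For $u,v\in\mathcal T$, define
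$$a_\pi(u,v)=v^\top\nabla_hc\,u+\eta\sum_{i,j}\frac{u_{ij}v_{ij}}{p_{ij}},\qquad \|v\|_\pi^2=v^\top\nabla_h^2g\,v+\eta\|v\|_p^2 .$$
By (L1), (L4) and (2),
$$a_\pi(v,v)\ge\|v\|_\pi^2\ge\mu|v|^2.\tag{3}$$

The *adjoint* $v_\pi\in\mathcal T$ is the unique solution of $a_\pi(u,v_\pi)=-\langle\nabla_hf,u\rangle$ for all $u\in\mathcal T$. Given an approximation $w$ of $v_\pi$, we estimate the gradient by
$$\Gamma(\pi,w)=\nabla_yf(h,y)+\nabla_yc(h,y)^\top w .$$
By Lemma 4 below, the estimate is exact when $\pi=\pi^*(y):=(h^*(y),h^*(y),y)$ and $w=v_\pi$.

### 3.2. Algorithm.

Set
$$\alpha=\frac1{4(\sqrt\eta+M)},\qquad\gamma=\eta\alpha .$$
Given a function $G$, an operator $\mathsf b$ and a map $\Pi$, one *step* sends $(x,z)$ to $(x^+,z^+)$ by
$$
\begin{aligned}
\bar x&=(1-\gamma)x+\gamma z, & z'&=\Pi\big(z,\nabla G(\bar x)+\mathsf b(z)\big),\\
x^+&=(1-\gamma)x+\gamma z', & z^+&=\Pi\big(z,\nabla G(\bar x)+\mathsf b(z')\big).
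\end{aligned}\tag{4}
$$
We use two instances of this step.

- The **flow step at $y$** acts on $(h,p)\in\mathcal H\times\mathcal H^\circ$. It takes $G=g(\cdot,y)$, $\mathsf b=b(\cdot,y)$ and $\Pi(p,q)=\operatorname{sm}((1-\gamma)\ln p-\alpha q)$.
- The **adjoint step at $\pi$** acts on $(w,u)\in\mathcal T\times\mathcal T$. It takes $G(w)=\frac12w^\top\nabla_h^2g\,w+\langle\nabla_hf,w\rangle$, $\mathsf b(u)=(\nabla_hb)^\top u$ and $\Pi(u,q)=(1-\gamma)u-\alpha B(p)q$.

**Algorithm 1.** The inputs are $y^0\in\mathcal C$, $h^{\rm in}\in\mathcal H$, a step size $\beta$, and integers $K_0$ and $K$.

1. Put $p^{\rm in}=\operatorname{sm}(-c(h^{\rm in},y^0)/\eta)$. Apply $K_0$ flow steps at $y^0$ to $(h^{\rm in},p^{\rm in})$ to obtain $(h^0,p^0)$. Set $w^0=u^0=0$.
2. For $k=0,\dots,K-1$, with $\pi_k=(h^k,p^k,y^k)$:
   - obtain $(h^{k+1},p^{k+1})$ from $(h^k,p^k)$ by one flow step at $y^k$;
   - obtain $(w^{k+1},u^{k+1})$ from $(w^k,u^k)$ by one adjoint step at $\pi_k$;
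   - set $y^{k+1}=\operatorname{Proj}_{\mathcal C}\big(y^k-\beta\,\Gamma(\pi_k,w^k)\big)$.

We count work in *oracle calls*. A call specifies $h\in\mathcal H$, a point $y$, and one direction vector for each of the two variables. It returns $\bar y=\operatorname{Proj}_{\mathcal C}(y)$. At $(h,\bar y)$ it also returns $f,g,b,\nabla f,\nabla g$, and the products of the four matrices in (L2) and their transposes with the directions. One iteration uses at most seven calls, and the Jacobian $\partial h/\partial y$ is never formed.

### 3.3. Convergence rates.

**Theorem 1.** *There are absolute constants $\theta_0,C_0>0$ with the following property. Let Assumptions 1 and 2 hold, and let $r\ge\|h^{\rm in}-h^*(y^0)\|_{\mathcal H}$; the value $r=2\sqrt N$ is always valid. Choose*
$$\beta=\theta\gamma\eta\mu^2\ \text{ with }\ 0<\theta\le\theta_0,\qquad K_0\ge\frac{C_0}\gamma\ln\frac{2+r}\eta .$$
*Then, for every $K\ge1$, Algorithm 1 satisfies*
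$$\frac1K\sum_{k=1}^K\operatorname{res}(y^k)^2\le\frac{C_0(\Delta+\eta)}{\beta K}.$$

With $\theta=\theta_0$, the number of iterations after initialization needed to reach $\operatorname{res}\le\epsilon$ is
$$\mathcal O\left(\frac{\Delta+\eta}{\eta\mu^2\epsilon^2}\Big(\frac1{\sqrt\eta}+\frac M\eta\Big)\right).\tag{5}$$
The three rows of the table correspond to $(\mu,M)=(\eta,0)$, $(\eta,1)$ and $(\Theta(1),0)$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\eta\le c_0$, $M\in[0,1]$, $\Delta\in[\eta,1]$ and $\epsilon\le c_0\eta$. Consider any deterministic algorithm that makes at most*
$$c_0\,\frac{\Delta}{\eta^3\epsilon^2}\Big(\frac1{\sqrt\eta}+\frac M\eta\Big)$$
*oracle calls. There is an instance satisfying Assumptions 1 and 2, with $|\cdot|=\|\cdot\|$ and $\mu=\eta$, on which its output $y$ has $\operatorname{res}(\operatorname{Proj}_{\mathcal C}y)>\epsilon$. In this instance every population has two routes, $\|\nabla_hg\|\le1$, $y^0=0$, and $h^*(0)$ is the uniform split.*

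On these instances Algorithm 1 can start with $r=0$, so its initialization cost is negligible. Thus (5) with $\mu=\eta$ is optimal up to an absolute factor, jointly in $\Delta,\eta,M,\epsilon$ over the stated range. The lower bound is of the usual high-dimensional kind and uses the constraint set. We do not claim it for an unconstrained upper level or for randomized algorithms.

## 4. Example applications.

### 4.1. Routing games and network design.

Let $x=\mathsf Ah$ be the vector of link flows, where $\mathsf A$ is the link–route incidence matrix weighted by the demands $\xi_i$. Suppose that $f$ depends on $h$ only through $x$, and that $g=\sum_a\int_0^{x_a}t_a(s,y)\,ds$ for nondecreasing travel times $t_a$.

If the routes of population $i$ have at most $l_i$ links, then
$$\|\mathsf Av\|\le\sum_i\xi_i\sqrt{l_i}\,\|v_i\|_1\le\varrho\|v\|_{\mathcal H},\qquad \varrho^2=\sum_i\xi_i^2l_i .$$
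We may therefore take $|v|=\|\mathsf Av\|/\varrho$. The normalizing constants then involve only $\varrho$ and derivatives with respect to link flows and $y$. They do not involve the number of routes.

Nondecreasing travel times with bounded, Lipschitz derivatives, including the quartic ones in the experiments of [10], give the bound $\mathcal O(\eta^{-7/2}\epsilon^{-2})$. Suppose in addition that the slopes $\partial t_a/\partial x_a$ are bounded below by a positive constant. Then $v^\top\nabla_h^2g\,v\ge\mu_0|v|^2$ with $\mu_0$ independent of $\eta$, although $g$ need not be strongly convex in $h$. In this case (5) is $\mathcal O(\eta^{-3/2}\epsilon^{-2})$.

In the same case, any Wardrop equilibrium $h^W$ satisfies
$$\tfrac{\mu_0}2|h^*-h^W|^2\le g(h^*,y)-g(h^W,y)\le\eta\sum_i\ln d_i .$$
So if $\eta$ is chosen to approximate the Wardrop link flows within $\delta$, the complexity of (1) is polynomial in $1/\delta$.

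Routes need not be enumerated. Every $p^k$ is a logit distribution for additive link weights, and the algorithm uses it only through $\mathsf Ap^k$ and products with $\mathsf AB(p^k)\mathsf A^\top$. These are a logit loading and its directional derivative. When each population uses all paths of an acyclic subnetwork, both can be computed by dynamic programming (Dial [8]).

### 4.2. Traffic signal control.

At a junction, the delay on one approach can depend on the flow on another. The cost Jacobian is then generally asymmetric and no potential exists (Dafermos [6]). If the costs are monotone, they can be placed in $b$. For $\mu=\eta$, the two theorems show that asymmetry up to $M=\sqrt\eta$ does not change the order of the complexity. Beyond that threshold, the complexity grows linearly in $M$.

## 5. Proofs.

Section 5.1 treats the lower-level steps with their data frozen. Section 5.2 shows how the adjoint and the equilibrium respond to changes in the data. Section 5.3 combines these facts into a bound on the gradient error, and Sections 5.4 and 5.5 prove the theorems. In Lemmas 2–5, $C\ge1$ denotes one sufficiently large absolute constant.

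### 5.1. Lower-level problem.

For the flow step, let $\omega$ be the negative entropy and $x^*=h^*(y)$. For the adjoint step, let $\omega=\frac12\|\cdot\|_p^2$ and $x^*=v_\pi$. In both cases
$$\nabla G(x^*)+\mathsf b(x^*)+\eta\nabla\omega(x^*)\equiv0,\qquad\nabla\omega(\Pi(z,q))\equiv(1-\gamma)\nabla\omega(z)-\alpha q.\tag{6}$$
With $\mathsf D$ denoting Bregman divergences, define
$$W(x,z)=\mathsf D_G(x,x^*)+\tfrac\eta2\|x-x^*\|_{\mathcal H}^2+\eta\,\mathsf D_\omega(x^*,z).$$
By (L4) and (2),
$$W\ge\tfrac\mu2|x-x^*|^2,\qquad W\ge\tfrac\eta2\|x-x^*\|_{\mathcal H}^2+\tfrac\eta2\|z-x^*\|_{\mathcal H}^2.\tag{7}$$

**Lemma 1.** *Both steps satisfy $W(x^+,z^+)+\frac\eta4\|z'-z\|_{\mathcal H}^2\le(1-\gamma)W(x,z)$.*

We define the flow, logit and adjoint errors by
$$E(\pi)=\frac{\sqrt{W^{\rm flow}_y(h,p)}}{\eta\sqrt\mu},\qquad\Lambda(\pi)=\operatorname{osc}\Big(\ln\frac p{h^*(y)}\Big),\qquad\mathcal A(\pi;w,u)=\sqrt{\mu W^{\rm adj}_\pi(w,u)} .$$
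The distance between two states is
$$d(\pi,\pi')=\operatorname{osc}\Big(\ln\frac p{p'}\Big)+\frac{|h-h'|+\|y-y'\|}\mu .$$

**Lemma 2.** *Let $\pi^+=(h^+,p^+,y)$ result from one flow step at $y$ applied to $\pi=(h,p,y)$. Write $E=E(\pi)$ and $\Lambda=\Lambda(\pi)$. Then*
$$E(\pi^+)\le(1-\tfrac\gamma2)E,\qquad\Lambda(\pi^+)\le(1-\gamma)\Lambda+C\gamma E,\qquad d(\pi,\pi^+)\le C\gamma(\Lambda+E).$$

Both lemmas are proved in Appendix A. The last inequality is what replaces a lower bound on route shares. When the errors are bounded, one step changes every share by a factor $1+\mathcal O(\gamma)$, however small that share is.

### 5.2. Smoothness of $F(y)$.

**Lemma 3.** *Let $d=d(\pi,\pi')$ and $\mathcal A=\mathcal A(\pi;w,u)$.*

*(a) $\mathcal A(\pi;0,0)\le1$ and $\|\Gamma(\pi,v_\pi)\|\le3/\mu$.*

*(b) If $d\le1$, then $\mathcal A(\pi';w,u)\le\mathcal A+Cd(1+\mathcal A)$.*

*(c) $\|\Gamma(\pi,w)-\Gamma(\pi',v_{\pi'})\|\lesssim(\mathcal A+d)/\mu$.*

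**Lemma 4.** *The map $h^*$ is continuously differentiable. Its derivative $\dot h$ in a direction $\dot y$ satisfies $\|\dot h\|_{\pi^*(y)}\le2\mu^{-1/2}\|\dot y\|$. For $y,y'\in\mathcal C$,*
$$|h^*(y)-h^*(y')|\le\frac{2\|y-y'\|}\mu,\qquad d(\pi^*(y),\pi^*(y'))\lesssim\frac{\|y-y'\|}{\eta\mu}.$$
*Moreover, $\nabla F(y)=\Gamma(\pi^*(y),v_{\pi^*(y)})$, and $\nabla F$ is $L_F$-Lipschitz with $L_F\lesssim1/(\eta\mu^2)$.*

Both lemmas are proved in Appendix B.

### 5.3. Gradient estimation error.

**Lemma 5.** *Let $\pi=(h,p,y)$, $\pi'=(h,p,y')$ and $\delta=\|y'-y\|/(\eta\mu)$. If $E(\pi)$, $\Lambda(\pi)$ and $\delta$ are at most $1$, then*
$$E(\pi')\le E(\pi)+C\delta,\qquad\Lambda(\pi')\le\Lambda(\pi)+C\delta,\qquad d(\pi,\pi')\le\delta .$$

The proof is in Appendix C. For the iterates of Algorithm 1, write
$$e_k=\Gamma(\pi_k,w^k)-\nabla F(y^k),\qquad S=\sum_{k<K}\|y^{k+1}-y^k\|^2 .$$

**Lemma 6.** *If $\theta_0$ is small enough and $C_0$ is large enough, then*
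$$\sum_{k<K}\|e_k\|^2\lesssim\frac{\theta\eta}\beta+\frac{\theta^2S}{\beta^2},$$
*with an implied constant independent of $\theta_0$ and $C_0$.*

*Proof.* Let $E_k,\Lambda_k,\mathcal A_k$ be the three errors at iteration $k$. Put
$$\mathcal E_k=\mathcal A_k+4C^2\Lambda_k+28C^3E_k,\qquad\delta_k=\frac{\|y^{k+1}-y^k\|}{\eta\mu}.$$

*Initialization.* Write $h^*=h^*(y^0)$ and $q=c(h^{\rm in},y^0)-c(h^*,y^0)$. Then $|q|_*\le2r$ and $\eta\ln(h^*/p^{\rm in})\equiv q$, so initially $\Lambda\le4r/\eta$.

The symmetrized divergence $J=\mathrm{KL}(h^*,p^{\rm in})+\mathrm{KL}(p^{\rm in},h^*)$ satisfies $\eta J=\langle q,h^*-p^{\rm in}\rangle\le2r\sqrt J$. Hence initially $W\lesssim r^2/\eta$ and $E\lesssim r/\eta^2$.

By Lemma 2, each flow step multiplies $4C^2\Lambda+28C^3E$ by at most $1-\gamma/4$. After $K_0$ steps this quantity is at most $1$. Lemma 3(a) then gives $\mathcal E_0\le2$.

*One iteration.* Suppose $\mathcal E_k\le2$. By (7), $d(\pi_k,\pi^*(y^k))\le\Lambda_k+\sqrt2E_k$. Lemmas 3(c) and 4 give
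$$\|e_k\|\lesssim\mathcal E_k/\mu.\tag{8}$$
Together with Lemma 3(a), this yields $\|\Gamma(\pi_k,w^k)\|\lesssim1/\mu$. Therefore $\delta_k\lesssim\theta\gamma$, and $\delta_k\le\frac12$ when $\theta_0$ is small.

Since $\Lambda_k+E_k\le1/(2C^2)$, both of these errors are still at most $1$ after the flow step. Lemma 2 followed by Lemma 5 gives
$$
\begin{aligned}
E_{k+1}&\le(1-\tfrac\gamma2)E_k+C\delta_k,\\
\Lambda_{k+1}&\le(1-\gamma)\Lambda_k+C\gamma E_k+C\delta_k,\\
d(\pi_k,\pi_{k+1})&\le C\gamma(\Lambda_k+E_k)+\delta_k\le1 .
\end{aligned}
$$
Lemma 1 for the adjoint step, followed by Lemma 3(b) with $\mathcal A_k\le2$, gives
$$\mathcal A_{k+1}\le(1-\tfrac\gamma2)\mathcal A_k+3C^2\gamma(\Lambda_k+E_k)+3C\delta_k .$$
Adding the three error recursions with the weights in $\mathcal E_k$, we obtain
$$\mathcal E_{k+1}\le(1-\tfrac\gamma4)\mathcal E_k+35C^4\delta_k.\tag{9}$$
For small $\theta_0$ the last term is at most $\gamma/2$, so $\mathcal E_{k+1}\le2$. By induction, (8) and (9) hold for every $k$.

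*Summation.* By convexity of the square, (9) implies
$$\mathcal E_{k+1}^2\le(1-\tfrac\gamma4)\mathcal E_k^2+\tfrac4\gamma(35C^4\delta_k)^2 .$$
Thus $\sum_{k<K}\mathcal E_k^2\lesssim\gamma^{-1}+S/(\gamma\eta\mu)^2$. The claim follows from (8) and $\beta=\theta\gamma\eta\mu^2$. ∎

### 5.4. Proof of Theorem 1.

Write $s_k=y^{k+1}-y^k$ and $\Gamma_k=\Gamma(\pi_k,w^k)$. The projection step gives
$$-\Gamma_k-s_k/\beta\in N_{\mathcal C}(y^{k+1}),\tag{10}$$
and hence $\langle\Gamma_k,s_k\rangle\le-\|s_k\|^2/\beta$. By Lemma 4, $\beta L_F\le\frac12$ when $\theta_0$ is small. Therefore
$$F(y^{k+1})-F(y^k)\le\langle\Gamma_k-e_k,s_k\rangle+\frac{L_F}2\|s_k\|^2\le-\frac{\|s_k\|^2}{4\beta}+\frac\beta2\|e_k\|^2 .$$
Summing and applying Lemma 6 gives $S/\beta\lesssim\Delta+\theta\eta+\theta^2S/\beta$. For small $\theta_0$ the last term can be absorbed on the left, so $S\lesssim\beta(\Delta+\eta)$.

By (10), $\operatorname{res}(y^{k+1})\le(L_F+1/\beta)\|s_k\|+\|e_k\|$. A second application of Lemma 6 gives
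$$\sum_{k=1}^K\operatorname{res}(y^k)^2\lesssim\frac S{\beta^2}+\frac\eta\beta\lesssim\frac{\Delta+\eta}\beta .$$
Enlarging $C_0$ if necessary completes the proof. ∎

### 5.5. Proof of Theorem 2.

We first construct a model problem with lower-level variable $z$ and a quadratic regularizer. We then spread each coordinate of $z$ over many populations, so that the entropy acts on it almost quadratically. The following lemma is proved in Appendix D.

**Lemma 7.** *Let $\eta$ and $\epsilon/\eta$ be below a small absolute constant, let $M\in[0,1]$, and let $n$ be an integer with $1\le n\le2/\eta$. There are a compact convex set $\hat{\mathcal C}\ni0$, smooth functions $\hat f(z,y)$ and $\hat g(z,y)$, and a linear map $\hat b(z)$ with the properties below. The coordinates of $z$ and $y$ are assigned levels $1,\dots,\ell$, with at most one coordinate of each per level, and*
$$\ell\gtrsim n\eta^{-2}\epsilon^{-2}\big(\eta^{-1/2}+M/\eta\big).$$

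*(a) The function $\hat g$ is convex in $z$, and $\hat b$ is monotone with norm at most $2M$. For all $z$ and all $y\in\hat{\mathcal C}$, the norms of $\nabla\hat f$, $\nabla^2\hat f$, $\nabla_z\hat g$ and the first two derivatives of $\nabla_z\hat g$ are $\lesssim1$. The map $\hat c=\nabla_z\hat g+\hat b$ satisfies $\hat c(0,0)=0$ and $\|\hat c(0,y)\|\le\eta$.*

*(b) Suppose that the inputs of an oracle call vanish above level $t$. Then the returned projection vanishes above level $t$, and all other returned vectors vanish above level $t+1$.*

*(c) Let $\hat z(y)$ solve $\eta z+\hat c(z,y)=0$, and put $\hat F(y)=\hat f(\hat z(y),y)$. Then $\hat F(0)=0$ and $\hat F\ge-5\eta n$ on $\hat{\mathcal C}$. At every $y\in\hat{\mathcal C}$ that vanishes at level $\ell$, the slope of $\hat F$ along some feasible unit direction is at most $-3\epsilon$.*

*Embedding.* Take $N>3\ell$ populations with two routes each, and put $x(h)=(h_{i1}-h_{i2})_{i\le N}$. Let $U$ and $V$ be matrices with $N$ rows and orthonormal columns, indexed by the coordinates of the model variables $z$ and $y$ respectively. We require all entries of $U$ to have magnitude at most $(N-3\ell)^{-1/2}$. With $z=U^\top x(h)$, define
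$$f=\hat f(z,V^\top y),\quad g=\hat g(z,V^\top y),\quad b_{i1}=-b_{i2}=(U\hat b(z))_i,\quad\mathcal C=\{y:V^\top y\in\hat{\mathcal C}\}.$$
By (a), condition (L1) holds. The bounds in (U1), (L2) and (L3), and the bound on $\nabla_hg$, hold up to an absolute factor $C_*\ge1$.

*Comparison with the model.* Fix $\hat y=V^\top y\in\hat{\mathcal C}$. The equilibrium condition is
$$\eta\operatorname{artanh}(x)+U\hat c(z,\hat y)=0.\tag{11}$$
At $y=0$ it gives $x=0$, which is the uniform split.

Taking the inner product of (11) with $x$ and using monotonicity gives $\eta\|x\|^2\le\|\hat c(0,\hat y)\|\,\|x\|$. Hence $\|z\|\le\|x\|\le1$, and $\hat c(z,\hat y)$ is bounded independently of $N$. The rows of $U$ tend to zero as $N\to\infty$, so (11) gives $\|x\|_\infty\to0$. This limit and those below are uniform in $U$ and $\hat y$.

It follows that $\eta z+\hat c(z,\hat y)=\eta U^\top(x-\operatorname{artanh}x)\to0$. Strong monotonicity gives $z\to\hat z(\hat y)$. Differentiating (11) shows that $Z=\partial z/\partial\hat y$ satisfies
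$$\eta Z+U^\top\operatorname{diag}(1-x^2)\,U\,\big(\nabla_z\hat c\,Z+\nabla_{\hat y}\hat c\big)=0 .$$
Here $U^\top\operatorname{diag}(1-x^2)U\to I$ and $\|(\eta I+\nabla_z\hat c)^{-1}\|\le1/\eta$. Therefore $Z\to\partial\hat z/\partial\hat y$.

We can thus fix $N$, independently of $U$ and $V$, so that on $\mathcal C$
$$|F(y)-\hat F(V^\top y)|\le\eta,\qquad\|\nabla F(y)-V\nabla\hat F(V^\top y)\|\le\epsilon .$$
By (c), $F(0)-\inf_{\mathcal C}F\le6\eta n$. Also, $\operatorname{res}(y)\ge-\langle\nabla F(y),e\rangle$ for every feasible unit direction $e$. Hence $\operatorname{res}(y)\ge2\epsilon$ whenever $V^\top y$ vanishes at level $\ell$.

*Resisting oracle.* Consider an algorithm that makes $\ell-1$ calls, and treat its output as call number $\ell$. On receiving call $t$, we choose the columns of $U$ and $V$ at level $t$. We take them orthogonal to the earlier columns and to the vectors in calls $1,\dots,t$, where lower-level vectors are first mapped by $x(\cdot)$.

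Each choice is subject to at most $3\ell$ linear conditions. Intersect their solution space with $[-1,1]^N$ and take an extreme point. It has at least $N-3\ell$ coordinates equal to $\pm1$, so after normalization it satisfies the entry bound required of $U$.

The model inputs of call $t$ vanish above level $t-1$. Moreover,
$$\operatorname{Proj}_{\mathcal C}y=y+V\big(\operatorname{Proj}_{\hat{\mathcal C}}V^\top y-V^\top y\big).$$
By (b), the reply depends only on columns already chosen, so it agrees with the final instance. The projected output vanishes at level $\ell$, and its residual is at least $2\epsilon$.

*Normalization.* Given the parameters of Theorem 2, apply the construction with $C_*\eta$ and $12C_*\epsilon$ in place of $\eta$ and $\epsilon$, and with $n=\lceil\Delta/(C_*\eta)\rceil$. Divide $g$, $b$ and the regularization weight by $C_*$, and divide $f$ by $12C_*$.

All the assumptions now hold, the initial gap is at most $\eta n/2\le\Delta$, and the residual of the output exceeds $\epsilon$. The bound on $\ell$ in Lemma 7 gives the stated number of calls. ∎

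## Appendices.

### A. Dynamics of the lower-level iterates.

*Proof of Lemma 1.* Let $q_1$ and $q_2$ be the cost vectors that define $z'$ and $z^+$ in (4), and let $q^*=\nabla G(x^*)+\mathsf b(x^*)$. By (6), $\Pi(z,q)$ is a stationary point, relative to $\mathcal T$, of
$$\xi\mapsto\alpha\langle q-q^*,\xi\rangle+\gamma\mathsf D_\omega(\xi,x^*)+(1-\gamma)\mathsf D_\omega(\xi,z).$$
This function differs from $\omega$ by an affine function. Its value at $\xi$ therefore exceeds its minimum by exactly $\mathsf D_\omega(\xi,\Pi(z,q))$.

Apply this identity with $(q,\xi)=(q_1,z^+)$ and with $(q,\xi)=(q_2,x^*)$. Adding the two and multiplying by $\eta$ gives
$$
\begin{aligned}
(1-\gamma)\eta\mathsf D_\omega(x^*,z)={}&\eta\mathsf D_\omega(x^*,z^+)+(1-\gamma)\eta\mathsf D_\omega(z',z)+\gamma\eta\mathsf D_\omega(z',x^*)\\
&+\big[\eta\mathsf D_\omega(z^+,z')+\gamma\langle q_1-q_2,z'-z^+\rangle\big]+\gamma\langle q_2-q^*,z'-x^*\rangle .
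\end{aligned}
$$
Put $\rho=\|z'-z\|_{\mathcal H}$. We bound the last four terms from below, using $\mathsf D_\omega(\xi,\xi')\ge\frac12\|\xi-\xi'\|_{\mathcal H}^2$ together with $\gamma\le\frac14$, $\gamma^2\le\eta/16$ and $\gamma M\le\eta/4$.

First, $(1-\gamma)\eta\mathsf D_\omega(z',z)\ge\frac38\eta\rho^2$.

Second, convexity of the squared norm gives
$$\gamma\eta\mathsf D_\omega(z',x^*)\ge\tfrac\eta2\|x^+-x^*\|_{\mathcal H}^2-(1-\gamma)\tfrac\eta2\|x-x^*\|_{\mathcal H}^2 .$$

Third, $|q_1-q_2|_*\le M\rho$, so the bracket is at least $-\eta\rho^2/32$.

Fourth, let $\tilde G=\mathsf D_G(\cdot,x^*)$. We have
$$x^+-\bar x=\gamma(z'-z)=(1-\gamma)(x-\bar x)+\gamma(x^*-\bar x)+\gamma(z'-x^*).$$
Smoothness and convexity of $\tilde G$, with $\tilde G(x^*)=0$, give
$$\tilde G(x^+)\le(1-\gamma)\tilde G(x)+\gamma\langle\nabla\tilde G(\bar x),z'-x^*\rangle+\tfrac12\gamma^2\rho^2 .$$
Since $\mathsf b$ is monotone, it follows that
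$$\gamma\langle q_2-q^*,z'-x^*\rangle\ge\tilde G(x^+)-(1-\gamma)\tilde G(x)-\eta\rho^2/32 .$$

Substituting the four bounds proves the lemma, because $\frac38-\frac1{16}\ge\frac14$. ∎

*Proof of Lemma 2.* The bound on $E$ follows from Lemma 1. Let $\bar h$ and $p'$ be the intermediate points $\bar x$ and $z'$ of the step. By (7) and Lemma 1,
$$|h-h^*|\lesssim\eta E,\qquad\|h-h^*\|_{\mathcal H}+\|p-h^*\|_{\mathcal H}+\|p'-h^*\|_{\mathcal H}\lesssim\sqrt{\eta\mu}\,E .$$
Since $\gamma\le\sqrt\eta$, $\mu\le1$ and $M\sqrt\mu\le\sqrt\eta$,
$$|q_2-q^*|_*\le|\bar h-h^*|+M|p'-h^*|\lesssim\eta E+(\gamma+M)\sqrt{\eta\mu}\,E\lesssim\eta E .$$
Thus $\operatorname{osc}(\alpha(q_2-q^*))\lesssim\gamma E$ by (2). By (6),
$$\ln\frac{p^+}{h^*}\equiv(1-\gamma)\ln\frac p{h^*}-\alpha(q_2-q^*).$$
This gives the bound on $\Lambda(\pi^+)$. Subtracting $\ln(p/h^*)$ from both sides gives $\operatorname{osc}(\ln(p^+/p))\lesssim\gamma(\Lambda+E)$. Finally, $|h^+-h|=\gamma|p'-h|\lesssim\gamma\sqrt{\eta\mu}\,E\le\gamma\mu E$. ∎

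### B. Smoothness of $F(y)$.

*Proof of Lemma 3.* Write $v=v_\pi$ and $v'=v_{\pi'}$.

(a) By (3), $\|v\|_\pi^2\le a_\pi(v,v)\le|v|\le\mu^{-1/2}\|v\|_\pi$. Hence $\|v\|_\pi\le\mu^{-1/2}$ and $|v|\le1/\mu$. The two claims follow from $W^{\rm adj}_\pi(0,0)\le\|v\|_\pi^2$ and $\|\Gamma(\pi,v)\|\le1+2|v|$.

(b) By (2), every ratio $p_{ij}/p'_{ij}$ lies in $[e^{-d},e^d]$. The derivatives in (U1) and (L2) change by at most $\mu d$ between the two states. Hence, for $d\le1$ and $\zeta\in\mathcal T$,
$$|a_{\pi'}(\zeta,v)-a_\pi(\zeta,v)|\le2\mu d\,|\zeta|\,|v|+\eta(e^d-1)\|\zeta\|_p\|v\|_p\lesssim d\,\|\zeta\|_{\pi'}\|v\|_\pi .$$
Take $\zeta=v'-v$ and subtract the two adjoint equations. This gives
$$\|\zeta\|_{\pi'}^2\le a_{\pi'}(\zeta,\zeta)\le\mu d|\zeta|+|a_{\pi'}(\zeta,v)-a_\pi(\zeta,v)|,$$
and therefore
$$\|v'-v\|_{\pi'}\lesssim d\mu^{-1/2}.\tag{12}$$

The quantity $\sqrt{W_\pi^{\rm adj}(w,u)}$ is a norm, depending on $\pi$, of the pair $(w-v,u-v)$. Replacing $\pi$ by $\pi'$ enlarges this norm by a factor at most $1+\mathcal O(d)$. Indeed, $\|\cdot\|_{p'}^2\le e^d\|\cdot\|_p^2$, and by (L4) the Hessian form at any $\xi\in\mathcal T$ changes by at most
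$$\mu d|\xi|^2\le d\big(\xi^\top\nabla_h^2g\,\xi+\eta\|\xi\|_{\mathcal H}^2\big).$$
In the new norm, the pair $(v-v',v-v')$ has length at most $\|v-v'\|_{\pi'}$. The triangle inequality and (12) give (b).

(c) By (7), $\|\Gamma(\pi,w)-\Gamma(\pi,v)\|\le2|w-v|\lesssim\mathcal A/\mu$. If $d\le1$, then (3) and (12) give
$$\|\Gamma(\pi,v)-\Gamma(\pi',v')\|\le\mu d+2\mu d|v|+2|v-v'|\lesssim d/\mu .$$
If $d>1$, the same bound follows from (a). ∎

*Proof of Lemma 4.* The linearization of $c+\eta\ln h\equiv0$ on $\mathcal T$ is the positive definite form $a_{\pi^*}$. By the implicit function theorem, $h^*$ extends to a continuously differentiable map near each point of $\mathcal C$, and
$$a_{\pi^*}(\dot h,u)=-u^\top\nabla_yc\,\dot y\qquad\text{for all }u\in\mathcal T .$$

Taking $u=\dot h$ and using (3) gives the bound on $\|\dot h\|_{\pi^*}$. It also gives $|\dot h|\le2\|\dot y\|/\mu$, which we integrate along a segment. Since $\eta\ln h^*\equiv-c$, inequality (2) yields
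$$\operatorname{osc}\Big(\ln\frac{h^*(y)}{h^*(y')}\Big)\le\frac4\eta\big(|h^*(y)-h^*(y')|+\|y-y'\|\big)\lesssim\frac{\|y-y'\|}{\eta\mu}.$$
Together with $\mu\ge\eta$, this proves the bound on $d$.

Taking $u=v_{\pi^*}$ instead gives $\langle\nabla_hf,\dot h\rangle=v_{\pi^*}^\top\nabla_yc\,\dot y$, which is the gradient formula. The bound on $L_F$ follows from Lemma 3(c) with $w=u=v_{\pi^*}$. ∎

### C. Proof of Lemma 5.

The bound on $d$ is immediate, and the bound on $\Lambda$ follows from Lemma 4.

For $E$, move from $y$ to $y'$ with constant velocity $\dot y=y'-y$, keeping $h$ and $p$ fixed. Let $h^*$ be the moving equilibrium, and let $H$ be the Hessian $\nabla_h^2g$ there. Put $\zeta=h-h^*$ and $l=\ln(h^*/p)$. By the hypotheses, (7) and Lemma 4, along the whole segment
$$|\zeta|\lesssim\eta\le\mu,\qquad\|l\|_\infty\lesssim1 .$$
We differentiate the three terms of $W=W^{\rm flow}$.

*The potential term.* Taylor's formula and (7) give $\zeta^\top H\zeta\le2\mathsf D_g(h,h^*)+|\zeta|^3/3\lesssim W$. The motion of $h^*$ contributes $-\dot h^\top H\zeta$ to the derivative of $\mathsf D_g(h,h^*)$. By the Cauchy–Schwarz inequality for $H$, its magnitude is $\lesssim\|\dot h\|_{\pi^*}\sqrt W$.

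For the explicit dependence on $y$, write
$$\mathsf D_g(h,h^*)=\int_0^1\big\langle\nabla_hg(h^*+\tau\zeta,y)-\nabla_hg(h^*,y),\,\zeta\big\rangle\,d\tau .$$
By (L2), this dependence contributes at most $\frac12\|\dot y\|\,|\zeta|^2\lesssim\|\dot y\|\sqrt{W/\mu}$.

*The norm term.* The function $\frac\eta2\|\zeta\|_{\mathcal H}^2$ is Lipschitz along the segment. Almost everywhere, its derivative is at most $\eta\|\zeta\|_{\mathcal H}\|\dot h\|_{\mathcal H}\lesssim\|\dot h\|_{\pi^*}\sqrt W$.

*The entropy term.* Since $\|l\|_\infty\lesssim1$,
$$\mathrm{KL}(h^*,p)=\sum_{i,j}h^*_{ij}\big(e^{-l_{ij}}-1+l_{ij}\big)\gtrsim\sum_{i,j}h^*_{ij}l_{ij}^2 .$$
The derivative of $\eta\,\mathrm{KL}(h^*,p)$ is therefore
$$\eta\langle\dot h,l\rangle\le\eta\|\dot h\|_{h^*}\Big(\sum_{i,j}h^*_{ij}l_{ij}^2\Big)^{1/2}\lesssim\|\dot h\|_{\pi^*}\sqrt W .$$

By Lemma 4, these estimates give $\dot W\lesssim\mu^{-1/2}\|\dot y\|\sqrt W$ almost everywhere. Thus $\sqrt W$ increases by $\mathcal O(\mu^{-1/2}\|y'-y\|)$ along the segment. Dividing by $\eta\sqrt\mu$ proves the bound on $E$. ∎

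### D. Proof of Lemma 7.

**Step 1: a delay matrix.** We construct a monotone tridiagonal matrix $P_0\in\mathbb R^{m\times m}$ with $m\ge2$ and $m\gtrsim\eta^{-1/2}+M/\eta$. The matrix $\Phi_0=2I+P_0/\eta$ will satisfy
$$\Phi_0^{-1}\ge0\ \text{ entrywise},\qquad(\Phi_0^{-1})_{11}\ge c_1,\qquad(\Phi_0^{-1})_{m1}\ge c_1,\qquad c_1=\tfrac1{70}.\tag{13}$$
Let $R=\operatorname{diag}(m,1,\dots,1,m)$.

*Symmetric case, $M<\sqrt\eta$.* Take $m=\lfloor(12\eta)^{-1/2}\rfloor$ and $P_0=R^{-1/2}LR^{-1/2}$, where $L$ is the Laplacian of a path. Then $\|P_0\|\le4$. The unit null vector $e\propto R^{1/2}\mathbf 1$ has $e_1=e_m\ge1/\sqrt3$.

If $\mathbf 1^\top Rx=0$, then
$$x^\top Rx\le\tfrac{3m}4(\max x-\min x)^2\le m^2\,x^\top Lx .$$
So the other eigenvalues of $P_0$ are at least $12\eta$, and $\|\Phi_0^{-1}-\frac12ee^\top\|\le\frac1{12}$. Both entries in (13) are therefore at least $\frac1{12}$. The inverse is nonnegative because $\Phi_0$ is positive definite with nonpositive off-diagonal entries.

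*Asymmetric case, $M\ge\sqrt\eta$.* Take $m=\lfloor M/\eta\rfloor$ and $P_0=\eta mR^{-1/2}(I-J)R^{-1/2}$, where $J$ is the lower shift matrix. Then $P_0$ is monotone and $\|P_0\|\le2M$.

The matrix $R^{1/2}\Phi_0R^{1/2}$ is lower bidiagonal, with diagonal $(3m,m+2,\dots,m+2,3m)$ and subdiagonal $-m$. Forward substitution shows that its inverse is nonnegative, and gives
$$(\Phi_0^{-1})_{11}=\tfrac13,\qquad(\Phi_0^{-1})_{m1}=\tfrac19(1+2/m)^{-(m-2)}\ge\tfrac19\exp(-2)\ge c_1 .$$

**Step 2: the model.** Let $T\ge2$ be an integer, fixed below, and put $s=1/(2\sqrt T)$. The variable $z$ has blocks $z_1,\dots,z_n$. Block $j$ consists of a scalar $z_{j,0}$ and vectors $z_{j,1},\dots,z_{j,T}\in\mathbb R^m$. Let $P$ act as $P_0$ on each vector $z_{j,i}$ and as zero on each scalar $z_{j,0}$.

The upper-level variable is $y=(a,\sigma)$, and $\hat{\mathcal C}$ is defined by
$$0\le a_{j,i}\le\eta^2s\ \ (i<T),\qquad0\le a_{j,T}\le\eta^2/2,\qquad1=:\sigma_0\ge\sigma_1\ge\dots\ge\sigma_n\ge0 .$$

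Fix a smooth even convex function $\upsilon$ that equals $t^2/2$ on $[0,2]$ and is affine on $[3,\infty)$. Put $\Upsilon(\cdot)=\upsilon(\|\cdot\|)$. Fix also a smooth cutoff $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a single block $\xi$, define
$$Q(\xi)=\xi_0\Big(s\,\xi_{1,1}+\sum_{i=2}^T\xi_{i-1,m}\,\xi_{i,1}\Big),\qquad\Psi(\xi)=\Upsilon(\xi)-c_2\,\chi(\|\xi\|)\,Q(\xi).$$

No coordinate occurs twice inside the parentheses. Hence the derivatives of orders one to three of $\chi Q$, like those of $\Upsilon$, are bounded by absolute constants. Choose the absolute constant $c_2>0$ so that the first two derivatives of $c_2\chi Q$ have norm at most $1$. Then $\Psi$ is convex, because $\nabla^2\Upsilon=I$ on the support of the cutoff. Now fix
$$T=\Big\lfloor\Big(\frac{c_1^2c_2}{16\eta\epsilon}\Big)^2\Big\rfloor,\qquad\text{so that}\qquad s\ge\frac{8\eta\epsilon}{c_1^2c_2}.$$

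Let
$$g_0(z,y)=\sum_j\eta^3\Psi(z_j/\eta)-\sum_{j,i}a_{j,i}\,z_{j,i,1}.$$
In the symmetric case, set $\hat g=g_0+\Upsilon(P^{1/2}z)$ and $\hat b=0$. In the asymmetric case, set $\hat g=g_0$ and $\hat b(z)=Pz$. With $\zeta=\nabla\Upsilon(z)$, set
$$\hat f(z,y)=-\sum_{j=1}^n(\sigma_{j-1}^2-\sigma_j^2)\,(\zeta_{j,0}+\sigma_j\zeta_{j,T,m})-3\eta\sum_{j=1}^n\sigma_j^2 .$$

**Step 3: property (a).** Note that $\eta\sqrt n\le1$. The first sum in $g_0$ is separable over blocks. Its derivatives of orders one, two and three are $\mathcal O(\eta^2\sqrt n)$, $\mathcal O(\eta)$ and $\mathcal O(1)$. Also, $\|\hat c(0,y)\|=\|a\|\le\eta^2\sqrt n\le\eta$. This gives the claims about $\hat g$, $\hat b$ and $\hat c$.

On $\hat{\mathcal C}$, the weights $\sigma_{j-1}^2-\sigma_j^2$ are nonnegative and sum to at most $1$. Moreover $\|\zeta\|\lesssim1$. As a function of $(\zeta,\sigma)$, the objective $\hat f$ therefore has a gradient of norm $\lesssim1$. Its Hessian has bounded entries and a bounded number of nonzero entries in each row. Composing with $\nabla\Upsilon$ gives the claims about $\hat f$.

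**Step 4: property (b).** Assign consecutive levels, for $j=1,\dots,n$ in turn, in the order
$$z_{j,0},\ \ z_{j,1,1},\dots,z_{j,1,m},\ \ \dots,\ \ z_{j,T,1},\dots,z_{j,T,m},\ \ \sigma_j .$$
Give $a_{j,i}$ the level of $z_{j,i,1}$. Then $\ell=n(Tm+2)$, which has the required size, and the last level is that of $\sigma_n$.

Suppose that $(z,y)$ vanishes above level $t$. Setting all coordinates above level $t$ to zero maps $\hat{\mathcal C}$ into itself, so the projection of $y$ also vanishes there.

The matrices $P$ and $P^\top$, and the products inside the parentheses of $Q$, connect only adjacent levels. The same is true of the term $s\,\xi_0\xi_{1,1}$. The radial functions only rescale vectors or add multiples of $z$ or its blocks. Thus $\nabla\hat g$ and $\hat b$ vanish above level $t+1$. Differentiating this statement along a direction that vanishes above level $t$ gives the claim for the Hessian products.

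For $\hat f$, the derivative in $\zeta_{j,0}$ vanishes unless $\sigma_{j-1}$ or $\sigma_j$ is nonzero. The derivative in $\zeta_{j,T,m}$ vanishes unless $\sigma_j\ne0$. At $\sigma_j=0$, the derivative in $\sigma_j$ equals $-\sigma_{j-1}^2\zeta_{j,T,m}$. Hence $\nabla\hat f$ also vanishes above level $t+1$.

**Step 5: the model equilibrium.** Write $z_j=\eta\xi$. If $\|\xi\|\le1$ in every block, then $\|z\|\le1$ and all truncations are inactive. The equation $\eta z+\hat c=0$ then separates into the block equations
$$\xi=\Phi^{-1}\big(\tilde a+c_2\nabla Q(\xi)\big).\tag{14}$$
Here $\Phi=\operatorname{blkdiag}(2,\Phi_0,\dots,\Phi_0)$, and $\tilde a$ has the entry $a_{j,i}/\eta^2$ in position $(i,1)$ and zeros elsewhere.

We have $\Phi^{-1}\ge0$, $\|\Phi^{-1}\|\le\frac12$ and $\|\tilde a\|<1$. So the right side of (14) maps the nonnegative part of the unit ball into itself, with image of norm less than $1$. By Brouwer's theorem it has a fixed point there. By strong monotonicity, these fixed points form the unique solution $\hat z(y)$.

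From (13) and (14),
$$\xi_{i,m}\ge c_1a_{j,i}/\eta^2.\tag{15}$$
The matrix $\nabla^2Q(\xi)$ is entrywise nonnegative, and $\|c_2\Phi^{-1}\nabla^2Q\|\le\frac12$. Hence
$$\frac{\partial\hat z_j}{\partial a_{j,i}}=\frac1\eta\sum_{k\ge0}\big(c_2\Phi^{-1}\nabla^2Q\big)^k\,\Phi^{-1}e_{i,1}$$
is a convergent sum of nonnegative vectors.

Suppose that $i=1$, or that $a_{j,i-1}$ is at its upper bound. By (15), the entry of $\nabla^2Q$ in position $(0,(i,1))$ is then at least $c_1s$. Keeping only the term $k=1$ gives
$$\frac{\partial\hat z_{j,0}}{\partial a_{j,i}}\ge\frac{c_1^2c_2\,s}{2\eta}\ge4\epsilon.\tag{16}$$

**Step 6: property (c).** At the equilibrium, $\zeta=\hat z$, and $\hat z$ does not depend on $\sigma$. The numbers $Z_j=\hat z_{j,0}+\sigma_j\hat z_{j,T,m}$ lie in $[0,2\eta]$. Thus $\hat F(0)=0$ and $\hat F\ge-2\eta-3\eta n\ge-5\eta n$.

Suppose that $\sigma_n=0$, and let $j$ be the first index with $\sigma_j<1$. Then $\sigma_{j-1}=1$, so increasing $\sigma_j$ is feasible. With $Z_{n+1}=0$,
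$$-\frac{\partial\hat F}{\partial\sigma_j}=2\sigma_j(Z_{j+1}-Z_j+3\eta)+(1-\sigma_j^2)\,\hat z_{j,T,m}\ \ge\ 2\eta\sigma_j+(1-\sigma_j^2)\,\hat z_{j,T,m}.$$
There are three cases.

- If $\sigma_j\ge\frac12$, the right side is at least $\eta\ge3\epsilon$.
- If $\sigma_j<\frac12$ and every $a_{j,i}$ is at its upper bound, then (15) shows that the right side is at least $\frac38c_1\eta\ge3\epsilon$.
- Otherwise, let $i$ be the first index for which $a_{j,i}$ is below its upper bound. Increasing $a_{j,i}$ is feasible, and (16) gives
$$-\frac{\partial\hat F}{\partial a_{j,i}}=(1-\sigma_j^2)\frac{\partial Z_j}{\partial a_{j,i}}\ge\frac34\cdot4\epsilon=3\epsilon .$$

In each case some feasible coordinate direction has slope at most $-3\epsilon$. ∎
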